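# HALFSPACE DEPTH AND THE SMALLEST MEAN INTEGRATED SQUARED ERROR OF KERNEL ESTIMATORS WHEN THE SUPPORT IS AN ARBITRARY CONVEX BODY

Claude

*Autonomous unpublished manuscript*

## Summary

For a density on the line, van Eeden [20] showed that a jump slows the mean integrated squared error (MISE) of a kernel estimator to the order $n^{-1/2}$, and a jump of the derivative to the order $n^{-3/4}$. In several dimensions such singularities lie along a surface, and the attainable error depends on its shape.

Here the smallest MISE over all kernels is determined, up to constant factors and for every sample size. The density $f$ is supported by an arbitrary convex body in $\mathbb R^d$, is comparable to a power of a concave function, and satisfies derivative bounds in the interior. The smallest MISE is then of the order of the integral of $f^2$ over the points of halfspace depth at most $n^{-1/2}$, with constants that do not depend on the body. The proof determines, to the same precision, the volume of the level sets of the characteristic function. An explicit kernel computed from the sample attains this order without logarithmic loss. When $f$ is bounded away from zero on its support, the best nonnegative kernel gives $n^{-1/(d+1)}$ for every body, whereas the optimum on a polytope is $n^{-1/2}(\log n)^{d-1}$.

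*Key words and phrases:* Density estimation, optimal kernel, halfspace depth, floating body, Fourier transform of a convex body.

## 1. Introduction

Consider a sample $X_1,\dots,X_n$ from a distribution $P$ on $\mathbb R^d$ with square integrable density $f$, and the estimator

$$f_n(x)=\frac1n\sum_{i=1}^n w(x-X_i).\tag{1.1}$$

The scale factor is absorbed in $w$. Write $\hat g(\xi)=\int e^{i\xi\cdot x}g(x)dx$ and $\varphi=\hat f$. Watson and Leadbetter [21] showed that the minimum of $\mathrm{MISE}(w)=E\int(f_n-f)^2$ over all kernels is

$$M_n(f)=\frac1{(2\pi)^d}\int\frac{|\varphi|^2(1-|\varphi|^2)}{1+(n-1)|\varphi|^2}\,d\xi .\tag{1.2}$$

For $d=1$ the effect of discontinuities is well understood. Van Eeden [20] obtained the rates for nonnegative kernels of fixed shape and proved that the double exponential kernel is best when $f$ has a jump. Cline and Hart [11] continued this study, and Cline [10] found the asymptotic value of (1.2).

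For $d\ge2$ discontinuities arise as soon as the observations are confined to a region by constraints. To evaluate (1.2) one must then know the volume of the set where $|\varphi|$ exceeds $n^{-1/2}$. Even for the uniform distribution on a convex body, the existing estimates do not give this in general. Bruna, Nagel and Wainger [9] bound $|\varphi|$ by the size of caps when the boundary is smooth and of finite type, and Podkorytov [16] does so for all convex bodies in the plane. Brandolini, Colzani and Travaglini [6] prove an averaged converse for finite type, and note that the cap bound is false for a double cone in $\mathbb R^3$. Spherical averages of $|\varphi|$ have been estimated in $L^2$ for all convex bodies [7], and in $L^p$ for polytopes [5] and planar bodies [8].

It will be shown that the answer is given by Tukey's [19] halfspace depth

$$D(x)=\inf\{P(H):H\text{ a closed halfspace containing }x\}.$$

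Suppose that $f$ is comparable to a power of a concave function on a convex body and is smooth in the interior, in the sense of Condition B below. Then, for every $n$,

$$c\int_{D\le n^{-1/2}}f^2\ \le\ M_n(f)\ \le\ C\int_{D\le n^{-1/2}}f^2 .\tag{1.3}$$

Nothing beyond convexity is assumed about the boundary, and $c$ and $C$ do not depend on the body.

The kernel that attains (1.2) depends on $f$. Bernacchia and Pigolotti [3] estimate it from the empirical characteristic function. Ammous, Dedecker and Duval [1] threshold that function and match, up to a logarithm, the best frequency cut-off in a family of parallelepipeds. Under Condition B we construct a kernel from the convex hull and the empirical depth whose risk is within a constant factor of $M_n(f)$ itself.

The conditions, some of their consequences and some examples are the subject of Section 2. The theorems, including an extension to discontinuities inside the support, are stated in Section 3 and proved in Section 4.

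## 2. The conditions on the kernel and the density

Let $K\subset\mathbb R^d$, $d\ge1$, be a convex body, that is, a compact convex set with interior points. The volume of a set $S$ is written $|S|$. For $x\in\operatorname{int}K$ put

$$B_x=(K-x)\cap(x-K),\qquad v(x)=|B_x|,\qquad |\xi|_x=\max_{y\in B_x}\xi\cdot y .$$

The set $x+B_x$, introduced by Macbeath [15], is the largest subset of $K$ that is symmetric about $x$.

**Condition A.** The kernel $w$ is real and square integrable.

The minimum (1.2) is taken over all such kernels, which may depend on $n$ and on $f$. The condition on $f$ involves constants $\alpha\ge0$, $L\ge1$ and an integer $m>d(\alpha+\frac12)$.

**Condition B.** The density $f$ vanishes outside a convex body $K$, and on $\operatorname{int}K$ the following hold.

1. $\kappa\rho^\alpha\le f\le L\kappa\rho^\alpha$ for some positive concave function $\rho$ and some $\kappa>0$.
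2. $f$ is $m$ times continuously differentiable, and $|(y\cdot\nabla)^kf(x)|\le Lf(x)$ for $y\in B_x$, $k=1,\dots,m$.

For $\alpha=0$ the density jumps along the whole boundary. The value $\alpha=1$ allows a continuous density with a discontinuous gradient. Now let $\gamma=1/(1+\alpha)$ and, for $\varepsilon>0$,

$$\Psi(\varepsilon)=\int_{D\le\varepsilon}f^2,\qquad U(\varepsilon)=\varepsilon^{-2}\Psi(\varepsilon),\qquad \mu(\varepsilon)=|\{\xi:|\varphi(\xi)|>\varepsilon\}| .$$

The signs $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive factors that, unless stated otherwise, depend only on $d,\alpha,m,L$.

Condition B is affine invariant. An affine change of variables divides each of $M_n$, $\Psi$ and $\mu$ by the absolute value of its determinant. By John's theorem (see [17]) it may therefore be assumed in the proofs that

$$\{|x|\le1\}\subset K\subset\{|x|\le d\}.\tag{2.1}$$

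The same theorem places $B_x$ between an ellipsoid and its multiple by $\sqrt d$. Since $2m>d$, it follows that

$$|\{\xi:|\xi|_x\le1\}|\asymp\frac1{v(x)},\qquad \int\min\{1,t(1+|\xi|_x)^{-2m}\}d\xi\lesssim\frac{t^{d/(2m)}}{v(x)}\quad(t\ge1).\tag{2.2}$$

The next three lemmas contain the geometry that is needed. For uniform distributions, the comparison of depth with $v$ and the doubling property of $\Psi$ go back to Bárány and Larman [2], who built on [12]. See [14] for doubling under log-concave measures.

**LEMMA 2.1.** *Let Condition B hold.*

(a) *If $x=\lambda y+(1-\lambda)z$ with $y\in\operatorname{int}K$, $z\in K$ and $0<\lambda\le1$, then $B_x\supset\lambda B_y$ and $f(x)\ge L^{-1}\lambda^\alpha f(y)$.*

(b) *If $y\in x+\frac12B_x$, then $\frac12B_x\subset B_y\subset\frac32B_x$ and $f(y)\asymp f(x)$.*

PROOF. For $u\in B_y$ one has $x\pm\lambda u=\lambda(y\pm u)+(1-\lambda)z\in K$. Concavity and positivity give $\rho(x)\ge\lambda\rho(y)$. This proves (a). For (b), write $y=x+u$ and apply (a) to $y=\frac12x+\frac12(x+2u)$ and to $x=\frac23y+\frac13(x-2u)$. ∎

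Under (2.1) the lemma gives $f\lesssim f(0)$ on $\operatorname{int}K$ and $f\gtrsim f(0)$ on $\frac12K$. Hence $f\lesssim1$ and $f(0)\asymp v(0)\asymp\int f^2\asymp1$.

For $x\in\operatorname{int}K$ let $K^x=\{\theta:\theta\cdot(y-x)\le1\text{ for all }y\in K\}$ be the polar body of $K-x$. Let $\theta_x$ be its centroid, and put $H_x=\{y:\theta_x\cdot(y-x)\ge-3\}$.

**LEMMA 2.2.** *For every convex body $K$ and every $x\in\operatorname{int}K$,*

(a) $K\cap H_x\subset x+(4d+3)B_x$,

(b) $|K^x|\gtrsim1/v(x)$,

(c) *if Condition B holds, then* $D(x)\asymp P(H_x)\asymp f(x)v(x)$.

PROOF. Minkowski's inequality for the centroid (see [17]) states that $K^x-\theta_x\subset-d(K^x-\theta_x)$. So every $\theta\in K^x$ equals $(d+1)\theta_x-d\theta'$ for some $\theta'\in K^x$. If $x+z\in K\cap H_x$, this gives $\theta\cdot z\ge-R$ with $R=4d+3$. By the bipolar theorem $-z/R\in K-x$, which proves (a).

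The polar body of $B_x$ is the convex hull of $K^x\cup(-K^x)$. It lies in $K^x-K^x\subset(d+1)(K^x-\theta_x)$, and (b) follows from (2.2).

With $z$ as above, $x$ is a convex combination of $x+z$ and $x-z/R$ with weight $1/(R+1)$ on $x+z$. Thus $f\lesssim f(x)$ on $H_x\cap\operatorname{int}K$, and $D(x)\le P(H_x)\lesssim f(x)v(x)$. Conversely, a halfspace containing $x$ contains at least half of $x+\frac12B_x$, where $f\asymp f(x)$. ∎

**LEMMA 2.3.** *Let Condition B hold. Then*

$$U(\eta)\lesssim(\varepsilon/\eta)^\gamma\,U(\varepsilon),\qquad0<\varepsilon\le\eta,\tag{2.3}$$

*and there is a constant $c_1\in(0,1)$ such that*

$$\int_{c_1\varepsilon\le D\le\varepsilon}f^2\gtrsim\Psi(\varepsilon),\qquad0<\varepsilon\le1.\tag{2.4}$$

PROOF. Fix $z\in\partial K$. For $0<s\le1$ put $x_s=(1-s)z$, $F(s)=f(x_s)$, $V(s)=v(x_s)$ and $Q=FV$. We first show that, for $s\le t$,

$$1\lesssim\frac{F(t)}{F(s)}\lesssim\Big(\frac ts\Big)^\alpha,\qquad \frac ts\lesssim\frac{V(t)}{V(s)}\le\Big(\frac ts\Big)^d.\tag{2.5}$$

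The upper bounds follow from Lemma 2.1(a), because $x_s=(s/t)x_t+(1-s/t)z$. Next, $x_t$ is a convex combination of $x_s$ and $-z/d\in K$ with weight at least $1/(d+1)$ on $x_s$. Hence $F(t)\gtrsim F(s)$ and $B_{x_t}\supset B_{x_s}/(d+1)$.

Let $a$ be the $(d-1)$-dimensional volume of the projection of $B_{x_s}$ on $z^\perp$, with $a=1$ if $d=1$. The convex set $B_{x_t}$ also contains $\pm tz/d$, so $V(t)\gtrsim ta$. Choose $u$ with $u\cdot z=1$ and $u\cdot y\le1$ on $K$. Then $|u\cdot y|\le s$ on $B_{x_s}$, so the chords of $B_{x_s}$ parallel to $z$ have length at most $2s|z|$. Thus $V(s)\lesssim sa$, and (2.5) is proved.

The function $Q$ is continuous, $Q(0+)=0$ and $Q(1)\asymp1$. For $\varepsilon\le1$ let $s_\varepsilon=s_\varepsilon(z)$ be the largest $s\le1$ with $Q(s)\le\varepsilon$. Then $Q(s_\varepsilon)\asymp\varepsilon$. By (2.5) and Lemma 2.2(c), $D(x_s)\le\varepsilon$ implies $s\lesssim s_\varepsilon$. For the same reason there are constants $c_0\le\frac12$ and $c_1$ such that $c_1\varepsilon\le D(x_s)\le\varepsilon$ whenever $c_0s_\varepsilon/2\le s\le c_0s_\varepsilon$.

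In polar coordinates $dx=(1-s)^{d-1}ds\,d\sigma(z)$ for a finite measure $\sigma$ on $\partial K$. By (2.5), both sides of (2.4) are therefore of the order

$$\int s_\varepsilon F(s_\varepsilon)^2d\sigma\asymp\varepsilon^2\int\frac{s_\varepsilon}{V(s_\varepsilon)^2}\,d\sigma .$$

This proves (2.4).

For $\varepsilon\le\eta\le1$ put $r=s_\eta/s_\varepsilon\ge1$ and $\nu=V(s_\eta)/V(s_\varepsilon)$. By (2.5), $r\lesssim\nu$ and $\eta/\varepsilon\lesssim r^\alpha\nu\lesssim\nu^{1+\alpha}$. Hence $r/\nu^2\lesssim(\varepsilon/\eta)^\gamma$, which gives (2.3) for $\eta\le1$. The general case follows because $\Psi$ is constant on $[1,\infty)$. ∎

Since $\Psi$ is nondecreasing and $U(1)\asymp1$ under (2.1), the inequality (2.3) implies

$$U(\lambda\varepsilon)\asymp U(\varepsilon)\ \text{ for each fixed }\lambda>0,\qquad U(\varepsilon)\gtrsim\varepsilon^{-\gamma}\ \text{ for }\varepsilon\le1.\tag{2.6}$$

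Condition B holds, for every admissible $m$, in the following cases.

1. The uniform density on any convex body, with $\alpha=0$ and $L=1$.
2. The normalized restriction to any convex body of a smooth positive density, such as a truncated normal density, with $\alpha=0$.
3. A density proportional to $\prod\ell_i^{a_i}$ on a polytope, where $a_i\ge0$ and the $\ell_i$ are affine and positive in the interior. One can take $\alpha=\sum a_i$, because geometric means are concave and $|y\cdot\nabla\ell_i|\le\ell_i(x)$ on $B_x$. This includes the Dirichlet densities with parameters at least 1.
4. A density proportional to $(1-|x|^2)^\alpha$ on the unit ball. Here $2|x\cdot y|+|y|^2\le1-|x|^2$ on $B_x$.
5. A density proportional to $(\det R)^a$, $a\ge0$, on the $k\times k$ correlation matrices, with $\alpha=ak$. Here $(\det R)^{1/k}$ is concave, and $-R\preceq Y\preceq R$ for $Y\in B_R$.

## 3. The main results

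**THEOREM 3.1.** *If $f$ satisfies Condition B, then the smallest MISE among the kernels satisfying Condition A obeys*

$$M_n(f)\asymp\int_{D(x)\le n^{-1/2}}f^2(x)\,dx,\qquad n=1,2,\dots$$

For the uniform density on a body of volume one, the right-hand side is the volume of the part of $K$ outside the floating body at level $n^{-1/2}$. Bárány and Larman [2] proved that this volume at level $1/N$ is, for large $N$, of the order of the expected volume missed by the convex hull of $N$ uniform points. So, on every such body, *the error of the best kernel estimator based on $n$ observations is of the order of the volume missed by the convex hull of $\sqrt n$ observations*. Their bounds for floating bodies then give, for large $n$,

$$n^{-1/2}(\log n)^{d-1}\lesssim M_n(f)\lesssim n^{-1/(d+1)}.$$

Polytopes attain the lower order and ellipsoids the upper one.

Theorem 3.1 rests on the following description of the characteristic function.

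**THEOREM 3.2.** *If $f$ satisfies Condition B, then*

$$|\{\xi:|\varphi(\xi)|>\varepsilon\}|\asymp\varepsilon^{-2}\int_{D\le\varepsilon}f^2,\qquad0<\varepsilon\le\tfrac12 .$$

*Consequently, for $0<p<2$ and with constants that also depend on $p$,*

$$\int|\varphi|^p\,d\xi\asymp\int_Kf^2D^{p-2}\,dx,$$

*where the two sides are finite or infinite together.*

In particular, the volumes of the floating bodies of an arbitrary convex body determine the distribution function of its Fourier transform, up to factors depending only on $d$. To our knowledge this special case is already new.

The order in Theorem 3.1 can be reached without knowing $K$ or $f$. Fix a number $b$ with

$$2-\gamma<b<2m\gamma/d .\tag{3.1}$$

Such numbers exist because $m>d(\alpha+\frac12)$, and $b=2$ is allowed when $m>d(1+\alpha)$. Let $\Pi_n$ be the convex hull of the sample and $D_n$ the depth with respect to the empirical distribution $P_n$. Define $B_{n,x}$ and $|\xi|_{n,x}$ as in Section 2, with $\Pi_n$ in place of $K$. The kernel $w_n$ is given by

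$$\hat w_n=\frac{\omega_n}{1+\omega_n},\qquad \omega_n(\xi)=\int_{D_n(x)\ge n^{-1/2}}\frac{\{\sqrt n\,D_n(x)\}^b}{(1+|\xi|_{n,x})^{2m}}\,\frac{dx}{|B_{n,x}|}.\tag{3.2}$$

**THEOREM 3.3.** *Let $f$ satisfy Condition B, let (3.1) hold, and let $f_n^*$ be the estimator (1.1) with the kernel (3.2). Then, with a constant that also depends on $b$,*

$$E\int(f_n^*-f)^2\lesssim M_n(f),\qquad n\ge25d^2(d+1)^2 .$$

This estimator is affine equivariant and has no bandwidth. Only $m$ and $b$ must be chosen. To see its relation to [20], take the uniform density on $[0,1]$ with $b=2$ and $m\ge2$, use the true depth and support in (3.2), and integrate over all $x$. Then $\omega_n(\xi)\sim cn/\xi^2$ for large $\xi$. The function $1/(1+\xi^2/(cn))$ is the transform of the double exponential kernel with scale factor of order $n^{-1/2}$.

The next theorem shows what the customary kernels achieve when $f$ has a jump.

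**THEOREM 3.4.** *Let $f$ satisfy Condition B with $\alpha=0$.*

(a) *The infimum of $\mathrm{MISE}(w)$ over the nonnegative kernels satisfying Condition A is $\asymp|K|^{-1}n^{-1/(d+1)}$ for all $n$.*

(b) *Let $w_0\in L^1\cap L^2$ be a fixed kernel with integral one, possibly of higher order. For all $n$ and all nonsingular matrices $H$, the kernel $w=|\det H|^{-1}w_0(H^{-1}\cdot)$ has $\mathrm{MISE}(w)\gtrsim|K|^{-1}n^{-1/(d+1)}$, with a constant that also depends on $w_0$.*

On the line, each of the kernels tabulated in [20] has efficiency at least $.866$ in the presence of a jump. For $d\ge2$ the choice of kernel can change the rate. Schütt and Werner [18] proved that the volume outside the floating body at level $\varepsilon$, divided by $\varepsilon^{2/(d+1)}$, tends to a multiple of the affine surface area of $K$. Hence, for uniform densities, the efficiency of the best nonnegative kernel relative to $M_n(f)$ tends to zero exactly when that area vanishes. It vanishes for polytopes, cylinders and cones.

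Table 1 lists some cases. The first line uses [2]. The others follow from Lemma 2.2(c), because $v(x)\asymp(1-|x|)^{(k+1)/2}$ on the $k$-dimensional ball and $v$ is multiplicative on products. For $d=1$, the values $a=0$ and $a=1$ give the two nonstandard rates of [20].

**Table 1. Order of $M_n(f)$ for fixed $f$, as $n\to\infty$**

| $f$ | $M_n(f)$ |
|---|---|
| uniform on a polytope | $n^{-1/2}(\log n)^{d-1}$ |
| uniform on the product of a $k$-ball and a cube, $2\le k\le d$ | $n^{-1/(k+1)}$ |
| proportional to $\prod(1-x_i^2)^a$ on $[-1,1]^d$, $a\ge0$ | $n^{-(2a+1)/(2a+2)}(\log n)^{d-1}$ |
| proportional to $(1-\lvert x\rvert^2)^a$ on the unit ball, $a\ge0$ | $n^{-(2a+1)/(2a+d+1)}$ |

The last theorem allows jumps and kinks inside the support, as well as supports with holes or with several components.

**THEOREM 3.5.** *Let $f=g_0+\sum_{i=1}^k\lambda_ig_i$, $k\ge1$, be a density, where the $\lambda_i$ are nonzero real numbers. Suppose that $g_1,\dots,g_k$ satisfy Condition B on convex bodies with pairwise disjoint boundaries, and that $g_0\in C^m(\mathbb R^d)$ has compact support. Let $\Psi_i$ be the function $\Psi$ belonging to $g_i$. Then, with constants depending on this representation but not on $n$,*

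$$M_n(f)\asymp\sum_{i=1}^k\Psi_i(n^{-1/2}).$$

These theorems give orders of magnitude and not sharp constants. The lower bounds concern estimators of the form (1.1) with a nonrandom kernel. Estimators that fit the boundary directly can converge faster.

## 4. Proofs of the theorems of Section 3

Lemmas 4.1 and 4.2 give the upper bounds, by cutting $f$ into smooth pieces adapted to the sets $B_x$. Lemmas 4.3 and 4.4 give the lower bounds, by passing from the Laplace transform of $f$ to its Fourier transform. In the proofs of Theorems 3.1, 3.2 and 3.5, $b$ is taken to be the midpoint of the interval (3.1).

**LEMMA 4.1.** *Let Condition B hold. There are countably many points $x_j\in\operatorname{int}K$ and functions $a_j\ge0$ with the following properties. Here $B_j,v_j,D_j,|\xi|_j$ denote values at $x_j$, and $R_j=x_j+\frac12B_j$.*

(a) *The sets $R_j$ cover $\operatorname{int}K$, and each point lies in $\lesssim1$ of them.*

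(b) *$f=\sum a_j$ on $\operatorname{int}K$, each $a_j$ vanishes outside $R_j$, and*

$$\int|\hat a_j(\xi)|^2(1+|\xi|_j)^{2m}d\xi\lesssim D_j^2/v_j .$$

(c) *For each fixed $q<\gamma$ and all $\varepsilon>0$, the set $J(\varepsilon)=\{j:D_j\ge\varepsilon\}$ is finite and*

$$\sum_{j\in J(\varepsilon)}(D_j/\varepsilon)^q\,v_j^{-1}\lesssim U(\varepsilon).$$

PROOF. As in [2] and [12], choose a maximal family of points for which the sets $x_j+\frac1{16}B_j$ are disjoint. If $R_j$ meets $x+\frac12B_x$, then Lemma 2.1(b), applied at a common point, gives $\frac13B_x\subset B_j\subset3B_x$. For such $j$ the disjoint sets $x_j+\frac1{16}B_j$ lie in $x+3B_x$ and have volume $\gtrsim v(x)$. So there are $\lesssim1$ such $j$. By maximality, $x+\frac1{16}B_x$ meets some $x_j+\frac1{16}B_j$, and then $x\in x_j+\frac14B_j$. This proves (a).

Choose linear maps $T_j$ with $\{|u|\le1\}\subset T_j^{-1}B_j\subset\{|u|\le\sqrt d\}$. Define $\chi_j(x_j+T_ju)$ by convolving the indicator of $\frac38T_j^{-1}B_j$ with a fixed smooth probability density supported in $\{|u|\le\frac1{10}\}$. Then $\chi_j=1$ on $x_j+\frac14B_j$, and $\chi_j$ is supported in the interior of $R_j$. Put $a_j=f\chi_j/\sum_i\chi_i$. The denominator is at least 1 on $\operatorname{int}K$.

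If $R_i$ meets $R_j$, then $T_i^{-1}T_j$ has norm at most $3\sqrt d$. Also $B_j\subset2B_y$ for $y\in R_j$. Together with Condition B.2, this shows that all derivatives of order at most $m$ of $u\mapsto a_j(x_j+T_ju)$ are $\lesssim f(x_j)$. This function is supported in $\{|u|\le\sqrt d\}$, and $|\xi|_j\asymp|T_j^{\mathsf T}\xi|$. By Plancherel's theorem the integral in (b) is $\lesssim|\det T_j|f(x_j)^2\asymp D_j^2/v_j$.

On $R_j$ one has $D\asymp D_j$ and $v\asymp v_j$. Moreover $v^{-2}\asymp f^2/D^2$. By (a), (2.3) and (2.6), the sum in (c) is therefore, for some constant $c>0$,

$$\lesssim\int_{D\ge c\varepsilon}\Big(\frac D\varepsilon\Big)^q\frac{f^2}{D^2}\lesssim\sum_{l\ge0}2^{lq}\,U(2^{l+1}c\varepsilon)\lesssim U(\varepsilon).$$

Finiteness of $J(\varepsilon)$ follows on taking $q=0$, since $v_j\lesssim1$. ∎

Now let

$$\Omega_\varepsilon(\xi)=\sum_{j\in J(\varepsilon)}\frac{(D_j/\varepsilon)^b}{(1+|\xi|_j)^{2m}},\qquad N_g(\varepsilon)=\int\min(|\hat g|^2,\varepsilon^2)\,d\xi .$$

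**LEMMA 4.2.** *If Condition B holds then, for all $\varepsilon>0$,*

$$\int\min(1,\Omega_\varepsilon)\lesssim U(\varepsilon),\qquad \int\frac{|\varphi|^2}{1+\Omega_\varepsilon}\lesssim\Psi(\varepsilon),\qquad N_f(\varepsilon)\lesssim\Psi(\varepsilon).$$

PROOF. By (2.2) and the subadditivity of $\min(1,\cdot)$, the first integral is $\lesssim\sum_{J(\varepsilon)}(D_j/\varepsilon)^{bd/(2m)}v_j^{-1}$. Lemma 4.1(c) applies because $bd/(2m)<\gamma$.

Put $g=\sum_{J(\varepsilon)}a_j$. Then $0\le f-g\le f$, and $f-g$ vanishes where $D$ exceeds a constant multiple of $\varepsilon$. So $\int|\varphi-\hat g|^2\lesssim\Psi(\varepsilon)$. The Cauchy–Schwarz inequality gives, at each $\xi$,

$$|\hat g|^2\le\Omega_\varepsilon\sum_{J(\varepsilon)}(D_j/\varepsilon)^{-b}(1+|\xi|_j)^{2m}|\hat a_j|^2 .$$

By Lemma 4.1(b),(c), and because $2-b<\gamma$,

$$\int\frac{|\hat g|^2}{1+\Omega_\varepsilon}\lesssim\varepsilon^2\sum_{J(\varepsilon)}(D_j/\varepsilon)^{2-b}v_j^{-1}\lesssim\Psi(\varepsilon).$$

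This proves the second bound. The third follows from the first two and

$$\min(|\varphi|^2,\varepsilon^2)\le\varepsilon^2\min(1,\Omega_\varepsilon)+2|\varphi|^2/(1+\Omega_\varepsilon).\qquad∎$$

For $\theta\in\mathbb R^d$ put

$$h_K(\theta)=\max_{y\in K}\theta\cdot y,\qquad C_\theta=\{y\in K:\theta\cdot y\ge h_K(\theta)-1\},\qquad\tau(\theta)=P(C_\theta).$$

**LEMMA 4.3.** *If Condition B holds, then $|\{\theta:\tau(\theta)\ge c_1\eta\}|\gtrsim U(\eta)$ for $0<\eta\le1$.*

PROOF. Let $S=\{c_1\eta\le D\le\eta\}$ and $x\in S$. Consider $\theta=\frac12(\theta_x+\theta')$ with $\theta'\in K^x$. By Lemma 2.2(b), these points $\theta$ fill a set of volume $\gtrsim1/v(x)$.

Since $\theta\in K^x$, we have $x\in C_\theta$, and so $\tau(\theta)\ge D(x)\ge c_1\eta$. On the other hand, for $y\in C_\theta$,

$$\theta_x\cdot(y-x)=2\theta\cdot(y-x)-\theta'\cdot(y-x)\ge-3 .$$

Thus $C_\theta\subset H_x$, and $\tau(\theta)\le c_2\eta$ for a constant $c_2$, by Lemma 2.2(c).

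Let $\Theta=\{c_1\eta\le\tau\le c_2\eta\}$. Fubini's theorem and (2.4) give

$$c_2\eta|\Theta|\ge\int_\Theta\tau\,d\theta=\int f(x)\,|\{\theta\in\Theta:x\in C_\theta\}|\,dx\gtrsim\int_S\frac fv\asymp\int_S\frac{f^2}D\gtrsim\frac{\Psi(\eta)}\eta .\qquad∎$$

**LEMMA 4.4.** *For every density vanishing outside $K$ and every $0<\varepsilon<1$,*

$$|\{\theta:\tau(\theta)\ge e^2\varepsilon\}|^{1/(2d)}\le\sqrt2\int_\varepsilon^1\mu(s)^{1/(2d)}\,\frac{ds}s .$$

PROOF. Let $\tau(\theta)\ge e^2\varepsilon$. The entire function $G(\zeta)=E\exp\{-\zeta(h_K(\theta)-\theta\cdot X_1)\}$ is bounded by 1 for $\operatorname{Re}\zeta\ge0$. It satisfies $G(1)\ge\tau(\theta)/e\ge e\varepsilon$ and $|G(it)|=|\varphi(t\theta)|$ for real $t$.

Let $Z$ be a standard Cauchy variable. Jensen's inequality for bounded analytic functions in a half-plane ([13], Chapter II, Section 4) states that $\log|G(1)|\le E\log|G(iZ)|$. Hence

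$$1\le E\log^+\frac{|\varphi(Z\theta)|}\varepsilon=\int_\varepsilon^1\Pr\{|\varphi(Z\theta)|>s\}\,\frac{ds}s .$$

Now let $\theta$ be independent of $Z$ and uniform on a set $\Theta\subset\{\tau\ge e^2\varepsilon\}$ of finite positive volume. Conditioning on $Z$ gives

$$\Pr\{|\varphi(Z\theta)|>s\}\le E\min\Big\{1,\frac{\mu(s)}{|Z|^d|\Theta|}\Big\}\le\Big(\frac{\mu(s)}{|\Theta|}\Big)^{1/(2d)}E|Z|^{-1/2}.$$

Since $E|Z|^{-1/2}=\sqrt2$ and $\Theta$ is arbitrary, the lemma follows. ∎

**PROOF OF THEOREM 3.2.** Lemma 4.2 gives $\mu(\varepsilon)\le\varepsilon^{-2}N_f(\varepsilon)\lesssim U(\varepsilon)$ for all $\varepsilon>0$. For $s\ge\varepsilon$ we therefore have both $\mu(s)\le\mu(\varepsilon)$ and, by (2.3), $\mu(s)\lesssim(\varepsilon/s)^\gamma U(\varepsilon)$. Taking the geometric mean,

$$\mu(s)\lesssim(\varepsilon/s)^{\gamma/2}\{\mu(\varepsilon)U(\varepsilon)\}^{1/2},\qquad s\ge\varepsilon.\tag{4.1}$$

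If $\varepsilon\le c_1e^{-2}$, then Lemmas 4.3 and 4.4 with (2.6) and (4.1) yield

$$U(\varepsilon)^{1/(2d)}\lesssim\{\mu(\varepsilon)U(\varepsilon)\}^{1/(4d)},$$

that is, $\mu(\varepsilon)\gtrsim U(\varepsilon)$. If $c_1e^{-2}<\varepsilon\le\frac12$, then $U(\varepsilon)\lesssim1\lesssim\mu(\varepsilon)$, because $\operatorname{Re}\varphi(\xi)\ge\cos1>\frac12$ for $|\xi|\le1/d$.

For the second assertion use

$$\int|\varphi|^p=p\int_0^1\varepsilon^{p-1}\mu(\varepsilon)d\varepsilon,\qquad \int_Kf^2D^{p-2}=(2-p)\int_0^\infty\varepsilon^{p-1}U(\varepsilon)d\varepsilon .$$

In both integrals the range $\varepsilon>\frac12$ contributes $\lesssim1$, and the range $\varepsilon\le\frac12$ contributes $\gtrsim1$. ∎

**PROOF OF THEOREM 3.1.** Put $\varepsilon=n^{-1/2}$. The integrand in (1.2) equals $st/(s+t)$ with $s=|\varphi|^2$ and $t=\varepsilon^2(1-|\varphi|^2)$. It lies between $\frac12\min(s,t)$ and $\min(s,t)$. So, for every square integrable density,

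$$\tfrac38\varepsilon^2\{\mu(\varepsilon)-\mu(\tfrac12)\}\le(2\pi)^dM_n(f)\le N_f(\varepsilon).\tag{4.2}$$

The upper bound now follows from Lemma 4.2. By Theorem 3.2 and (2.6), $\mu(\frac12)\lesssim1$ and $\mu(\varepsilon)\gtrsim U(\varepsilon)\gtrsim\varepsilon^{-\gamma}$ for $\varepsilon\le\frac12$. This gives the lower bound for $n\ge n_0$, where $n_0$ depends only on $d,\alpha,m,L$. For $n<n_0$ one has $M_n\ge M_{n_0}\gtrsim1\gtrsim\Psi(\varepsilon)$. ∎

**PROOF OF THEOREM 3.3.** Put $\varepsilon=n^{-1/2}$. By Lemmas 2.1(b) and 2.2(c) there is a constant $0<\delta\le\frac12$ such that $D(x)\ge\varepsilon/4$ implies $D>\delta\varepsilon$ on $x+\frac12B_x$.

We use the relative deviation inequalities of Vapnik and Chervonenkis ([4], Theorem 5.1). They state that, outside an event of probability at most $8(2n+1)^{d+1}e^{-nt^2/4}$, all closed halfspaces $H$ satisfy

$$P(H)-P_n(H)\le t\sqrt{P(H)},\qquad P_n(H)-P(H)\le t\sqrt{P_n(H)}.$$

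Let $A_n$ be the event that these inequalities hold with $t^2=\delta\varepsilon$. On $A_n$,

$$D\le2D_n+\delta\varepsilon,\qquad D_n\le2D+\delta\varepsilon .$$

Hence, on $A_n$, the domain of integration in (3.2) lies between $\{D\ge3\varepsilon\}$ and $\{D\ge\varepsilon/4\}$, and $D_n\asymp D$ on this domain. A point with $D>\delta\varepsilon$ has $D_n>0$ and so belongs to $\Pi_n$. By the choice of $\delta$, it follows that $\frac12B_x\subset B_{n,x}\subset B_x$ on the domain.

The integrand in (3.2) is thus of the order $(D(x)/\varepsilon)^b(1+|\xi|_x)^{-2m}/v(x)$. The integral of this expression over $R_j$ is of the order $(D_j/\varepsilon)^b(1+|\xi|_j)^{-2m}$. By Lemma 4.1(a) there is therefore a constant $\Lambda$ such that

$$\Omega_{\Lambda\varepsilon}\lesssim\omega_n\lesssim\Omega_{\varepsilon/\Lambda}\qquad\text{on }A_n .$$

Let $\varphi_n$ be the empirical characteristic function. The transform of $f_n^*-f$ is $\hat w_n(\varphi_n-\varphi)-(1-\hat w_n)\varphi$. So, on $A_n$,

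$$\int(f_n^*-f)^2\lesssim\int\min(1,\Omega_{\varepsilon/\Lambda})|\varphi_n-\varphi|^2+\int\frac{|\varphi|^2}{1+\Omega_{\Lambda\varepsilon}} .$$

The weights on the right are not random, and $E|\varphi_n-\varphi|^2\le\varepsilon^2$. By Lemma 4.2 and (2.6), the right-hand side has expectation $\lesssim\Psi(\varepsilon)$.

It remains to treat the complement of $A_n$. Let $\ell=5d(d+1)$, so that $\ell\le\sqrt n$. Let $V_n$ be the smallest volume of the convex hull of $\ell$ sample points. If $x\in\operatorname{int}\Pi_n$ and $D_n(x)\ge\varepsilon$, then Lemma 2.2(a), applied to $\Pi_n$, shows that $x+(4d+3)B_{n,x}$ contains at least $\sqrt n$ sample points. Hence $|B_{n,x}|\gtrsim V_n$, and by (2.2)

$$\int(f_n^*-f)^2\lesssim1+\int\omega_n\lesssim1+n^{b/2}V_n^{-2}.$$

In particular $w_n$ is almost surely well defined.

If $d+1$ independent observations span a simplex of volume less than $t$, then one of them lies within $(d!\,t)^{1/d}$ of the affine hull of its predecessors. Since $f\lesssim1$ and (2.1) holds, this has probability $\lesssim t^{1/d}$. Any $\ell$ observations form $5d$ independent groups of size $d+1$. Thus $\Pr(V_n<t)\lesssim n^\ell t^5$, and $EV_n^{-4}\lesssim n^\ell$.

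By the Cauchy–Schwarz inequality, the contribution of the complement of $A_n$ to the risk is

$$\lesssim n^{(b+\ell+d+1)/2}e^{-\delta\sqrt n/8}\lesssim1/n\lesssim\Psi(\varepsilon).$$

Theorem 3.1 completes the proof. ∎

**PROOF OF THEOREM 3.4.** Both classes of kernels are invariant under linear changes of variables. So (2.1) may be assumed, and then $f\asymp1$ on $\operatorname{int}K$. Let $S_h$ be the set of points outside $K$ at distance at most $h$ from it. For $h\le2d$ one has $|S_h|\lesssim h$.

Every line passing within $\frac12$ of the origin meets $K$ in a chord of length greater than 1. Translating by $t$ those chords that are parallel to $t$ shows that

$$\Pr(X_1+t\in S_h)\gtrsim h\quad(h\le|t|\le1),\qquad \Pr(X_1+t\in S_{2d})\gtrsim1\quad(1\le|t|\le2d).\tag{4.3}$$

Further,

$$\int\{f(x-t)-f(x)\}^2dx\asymp|t|,\qquad|t|\le1.\tag{4.4}$$

The lower bound follows from (4.3) with $h=|t|$. For the upper bound, note that the points within $s\le2d$ of $\partial K$ have volume $\lesssim s$. Those within $2|t|$ thus contribute $\lesssim|t|$. The others do so too, because Condition B.2 gives $|\nabla f(x)|\lesssim1/\operatorname{dist}(x,\partial K)$.

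Put $\beta=\int(w*f-f)^2$. Then

$$\mathrm{MISE}(w)=\beta+\frac1n\Big\{\int w^2-\int(w*f)^2\Big\}\ge\beta .$$

Here $\beta>0$, since $\varphi\ne0$ almost everywhere and $\hat w\in L^2$. By (4.4), the uniform kernel on the ball of radius $n^{-1/(d+1)}$ gives the upper bound in (a).

For both lower bounds it suffices to show that $\int w^2\gtrsim\beta^{-d}$ whenever $\beta$ is below a small constant. Indeed, in that case $\int(w*f)^2\lesssim1$, and $\mathrm{MISE}(w)\gtrsim\beta+\beta^{-d}/n\gtrsim n^{-1/(d+1)}$.

Let $w\ge0$. For any bounded measurable set $S$,

$$\Big|\int w(t)\Pr(X_1+t\in S)\,dt-P(S)\Big|\le(|S|\beta)^{1/2}.$$

Apply this to $K$, $S_{2d}$ and $S_h$ with $h\le1$, and use (4.3). One obtains

$$\int_{|t|\le2d}w\ge1-(|K|\beta)^{1/2},\qquad\int_{1\le|t|\le2d}w\lesssim\beta^{1/2},\qquad\int_{h\le|t|\le1}w\lesssim(\beta/h)^{1/2}.$$

If $h$ is a large constant multiple of $\beta$, then $\int_{|t|\le h}w\ge\frac12$. The Cauchy–Schwarz inequality gives $\int w^2\gtrsim\beta^{-d}$, which proves (a).

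In (b), the Riemann–Lebesgue lemma shows that $|\hat w|\le\frac12$ outside a centred ellipsoid of volume $\lesssim|\det H|^{-1}\asymp\int w^2$. This ellipsoid lies in a slab $\{|u\cdot\xi|\le T\}$ with $|u|=1$ and $T^d\lesssim\int w^2$. Thus $\beta\gtrsim I(T)$, where $I(T)=\int_{|u\cdot\xi|>T}|\varphi|^2$. By (4.4),

$$\int\sin^2(s\,u\cdot\xi/2)\,|\varphi|^2d\xi\asymp s,\qquad0<s\le1 .$$

For $T\ge1$ the choice $s=1/T$ gives $\int_{|u\cdot\xi|\le T}(u\cdot\xi)^2|\varphi|^2\lesssim T$. Hence $s\lesssim s^2T+I(T)$ for all $s\le1$. Taking for $s$ a small multiple of $1/T$ gives $I(T)\gtrsim1/T$. For $T<1$ one has $I(T)\ge I(1)\gtrsim1$. So a small $\beta$ forces $T\gtrsim1/\beta$, and again $\int w^2\gtrsim\beta^{-d}$. ∎

**PROOF OF THEOREM 3.5.** In this proof the constants may depend on the representation of $f$. Put $U_i(\varepsilon)=\varepsilon^{-2}\Psi_i(\varepsilon)$, $U=\sum U_i$ and $\mu_g(\varepsilon)=|\{|\hat g|>\varepsilon\}|$, so that $\mu=\mu_f$.

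If $g\in C^m(\mathbb R^d)$ has compact support, then $N_g(\varepsilon)=O(\varepsilon^2R^d+R^{-2m})$ uniformly in $R>0$. Optimize over $R$ and use (2.6) and $m>d(\alpha+\frac12)$. This gives

$$N_g(\varepsilon)=O(\varepsilon^{4m/(2m+d)})=o(\Psi_i(\varepsilon)),\qquad\varepsilon\to0.\tag{4.5}$$

With Lemma 4.2 it follows that $N_f(\varepsilon)\lesssim\varepsilon^2U(\varepsilon)$ for $\varepsilon\le1$. The upper bound follows from (4.2). Moreover $\mu\lesssim U$, and (4.1) holds as before.

Let $\chi$ be a smooth function of compact support, equal to 1 near the $i$-th boundary and to 0 near the others. Then $\lambda_ig_i-\chi f$ belongs to $C^m$ and has compact support. By Theorem 3.2 and (4.5), for each fixed $\Lambda>0$ and all small $\varepsilon$,

$$\mu_{\chi f}(\Lambda\varepsilon)\gtrsim U_i(\varepsilon).\tag{4.6}$$

For fixed $\xi$, the integrable function $G(\eta)=\varphi(\eta)\hat\chi(\xi-\eta)$ is the transform of a function supported in a compact set that does not depend on $\xi$. Therefore $\|G\|_\infty\lesssim\|G\|_1$. Put $r=\gamma/4$. From $\|G\|_1\le\|G\|_\infty^{1-r}\int|G|^r$ we obtain the Nikol'skii inequality $\|G\|_1^r\lesssim\int|G|^r$. Since $\widehat{\chi f}(\xi)=(2\pi)^{-d}\int G$,

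$$|\widehat{\chi f}|^r\lesssim|\varphi|^r*|\hat\chi|^r\lesssim\varepsilon^r+\big(|\varphi|^r1_{\{|\varphi|>\varepsilon\}}\big)*|\hat\chi|^r .$$

For a sufficiently large constant $\Lambda$, Markov's inequality and (4.1) now give

$$\mu_{\chi f}(\Lambda\varepsilon)\lesssim\varepsilon^{-r}\int_{|\varphi|>\varepsilon}|\varphi|^r=\mu(\varepsilon)+r\int_\varepsilon^1\Big(\frac s\varepsilon\Big)^r\mu(s)\frac{ds}s\lesssim\{\mu(\varepsilon)U(\varepsilon)\}^{1/2}.$$

Combining this with (4.6) and summing over $i$ gives $\mu(\varepsilon)\gtrsim U(\varepsilon)$ for small $\varepsilon$. Since $U(\varepsilon)\to\infty$, (4.2) yields the lower bound for large $n$. For the finitely many remaining $n$ it holds because $M_n(f)>0$. ∎

## REFERENCES

[1] Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences, arXiv:2305.13572.

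[2] Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes, *Mathematika*, **35**, 274–291.

[3] Bernacchia, A. and Pigolotti, S. (2011). Self-consistent method for density estimation, *J. Roy. Statist. Soc. Ser. B*, **73**, 407–422.

[4] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances, *ESAIM Probab. Statist.*, **9**, 323–375.

[5] Brandolini, L., Colzani, L. and Travaglini, G. (1997). Average decay of Fourier transforms and integer points in polyhedra, *Ark. Mat.*, **35**, 253–275.

[6] Brandolini, L., Colzani, L. and Travaglini, G. (2025). Irregularities of distribution and Fourier transforms of multi-dimensional convex bodies, arXiv:2503.00973.

[7] Brandolini, L., Hofmann, S. and Iosevich, A. (2003). Sharp rate of average decay of the Fourier transform of a bounded set, *Geom. Funct. Anal.*, **13**, 671–680.

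[8] Brandolini, L., Iosevich, A. and Travaglini, G. (2003). Planar convex bodies, Fourier transform, lattice points, and irregularities of distribution, *Trans. Amer. Math. Soc.*, **355**, 3513–3535.

[9] Bruna, J., Nagel, A. and Wainger, S. (1988). Convex hypersurfaces and Fourier transforms, *Ann. of Math.*, **127**, 333–365.

[10] Cline, D. B. H. (1990). Optimal kernel estimation of densities, *Ann. Inst. Statist. Math.*, **42**, 287–303.

[11] Cline, D. B. H. and Hart, J. D. (1991). Kernel estimation of densities with discontinuities or discontinuous derivatives, *Statistics*, **22**, 69–84.

[12] Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, **17**, 1–20.

[13] Garnett, J. B. (1981). *Bounded Analytic Functions*, Academic Press, New York.

[14] Giannopoulos, A. and Pafis, M. (2026). Wet-part doubling for log-concave probability measures, arXiv:2611.29020.

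[15] Macbeath, A. M. (1952). A theorem on non-homogeneous lattices, *Ann. of Math.*, **56**, 269–293.

[16] Podkorytov, A. N. (1991). The asymptotic of a Fourier transform on a convex curve, *Vestnik Leningrad Univ. Math.*, **24**, 57–65.

[17] Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge.

[18] Schütt, C. and Werner, E. (1990). The convex floating body, *Math. Scand.*, **66**, 275–290.

[19] Tukey, J. W. (1975). Mathematics and the picturing of data, *Proc. International Congress of Mathematicians (Vancouver, 1974)*, **2**, 523–531.

[20] van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous, *Ann. Inst. Statist. Math.*, **37**, Part A, 461–472.

[21] Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I, *Ann. Math. Statist.*, **34**, 480–491.
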